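# Minimax rates for sparse linear regression without room to store the answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-sparse linear regression in dimension $d$ when the estimator's $B$ bits of memory cannot hold the parameter vector, so that it must write its answer to a tape it cannot read. We show that the signal it cannot store acts as noise. For signal norm $r$ and noise variance $\sigma^2$, the minimax risk is $(\sigma^2+r^2)\frac{kd}{Bn}$, up to logarithmic factors, when $B\le(1-\delta)k\log_2(d/k)$. Communication-bounded procedures attain $\sigma^2\frac{kd}{Bn}$. The memory threshold is sharp, and the gap between the two models can be exponential in $k$. We also determine how the extra noise disappears as the threshold is approached.

## 1. Introduction

A regression estimator uses its memory for two purposes. It accumulates evidence about coefficients it has yet to learn, and it retains those it has learned in order to subtract them from later responses. The second use is invisible when the final estimate must fit in memory. But an algorithm can emit its answer piece by piece, as is standard in the study of time–space tradeoffs (Borodin and Cook, 1982), and often only one coefficient is wanted. In this work, we ask what it costs to forget the coefficients that one has already found.

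Our starting point is the work of Steinhardt and Duchi (2015). Building on Shamir (2014), they prove a lower bound of order $\sigma^2kd/(Bn)$ for sparse regression that applies equally to memory and to communication. They set aside memory budgets below about $k\log d$, because the parameter cannot then be represented. We show that their two resource models come apart in this range.

To our knowledge, later work does not address this effect. Communication arguments (Braverman et al., 2016; Barnes et al., 2020) let each encoder read the whole transcript, and hence subtract the current fit. Lower bounds specific to memory are known for parity learning (Raz, 2018) and for detecting planted structure (Garg et al., 2026; Pensia et al., 2026). For noiseless regression with subquadratic memory, Sharan et al. (2019) show that error $\eta$ requires $\Omega(d\log\log\frac1\eta)$ samples, since improved to $\Omega(d\log\frac1\eta)$ (OpenAI, 2026). With our smaller budgets, the dependence on accuracy becomes $\eta^{-2}$. Finally, Dagan and Feldman (2020) and Acharya et al. (2022) separate interactive from non-interactive protocols for classification and for sparse mean estimation. We determine how many bits of interaction regression needs.

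### 1.1. Outline of results

We observe $n$ independent pairs from the model
$$Y=\langle w^*,X\rangle+\epsilon,\qquad X\sim\mathrm{Uniform}(\{\pm1\}^d),\quad \epsilon\sim N(0,\sigma^2),$$
where $\epsilon$ is independent of $X$, $\|w^*\|_0\le k$ and $\|w^*\|_2\le r$. Procedures know the problem parameters and the round number, and may use shared randomness. We consider two constraints.

**Memory constraints.** The state $Z^{(i)}\in\{0,1\}^B$ is a function of $(Z^{(i-1)},X^{(i)},Y^{(i)})$. After each round, the procedure may print pairs $(j,\hat w_j)$, determined by its state, on a write-only tape. Unprinted coordinates are zero.

**Feedback constraints.** A center computes $S^{(i)}\in\{0,1\}^F$ from $Z^{(1:i-1)}$. The message $Z^{(i)}\in\{0,1\}^B$ is a function of $(S^{(i)},X^{(i)},Y^{(i)})$. The estimate is any function of $Z^{(1:n)}$.

Let $\mathfrak M^{\rm mem}(B)$ and $\mathfrak M(F,B)$ be the corresponding minimax values of $\mathbb E\|\hat w-w^*\|_2^2$. A subscript $1$ denotes the risk for the single coefficient $w_1^*$. For $\mathfrak M_1^{\rm mem}$, we require the estimate to be a function of the final state. Thus $\mathfrak M_1^{\rm mem}(B)$ and $\mathfrak M(\infty,B)$ use the memory and communication models of Steinhardt and Duchi. Taking $S^{(i)}=Z^{(i-1)}$ shows that $\mathfrak M^{\rm mem}(B)\ge\mathfrak M(B,B)$, and likewise for one coefficient.

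Write $B_*=k\log_2(d/k)$. Our main result (Theorems 1 and 3) is that, for $r/\sigma\le e^{ck}$ and under the size conditions stated there,
$$\mathfrak M^{\rm mem}(B)=\widetilde\Theta\Big((\sigma^2+r^2)\frac{kd}{Bn}\Big)\ \text{ for }B\le(1-\delta)B_*,\qquad \mathfrak M(\infty,B)=\widetilde\Theta\Big(\sigma^2\frac{kd}{Bn}\Big).\tag{1}$$
If $r/\sigma\le(d/k)^{o(1)}$, then $(1+\delta)B_*$ bits of memory already give the second rate.

Theorems 2 and 4 describe the approach to the threshold for fixed $r$ and $\sigma$. If $F\sim\alpha B_*$ and $B=o(k)$, then
$$\mathfrak M(F,B)\asymp\big(\sigma^2+(1-\alpha)_+^2\,r^2\big)\frac{kd}{Bn},\qquad n\,\mathfrak M_1^{\rm mem}(F)\to\sigma^2+(1-\alpha)_+\,r^2.\tag{2}$$
The first relation holds with universal constants. Its lower bound also applies under memory constraints, where our upper bounds for the whole vector lose logarithmic factors.

### 1.2. Summary of techniques

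We split $w^*$ into a large nuisance and a small target, and reveal the nuisance to the center. An encoder could still cancel the nuisance by being told its value, or by describing the relevant covariates. We must exclude every combination of these strategies. To do so, we show that the nuisance contribution has a smooth density even on the cells of an arbitrary $B$-bit partition of the covariates. Exceptional nuisances are rare enough to allow a union bound over all $2^F$ feedback strings.

For (1), we prove a hypercontractive inequality for characteristic functions. The closest precedents are the anti-concentration theorems for inner products of Chakrabarti and Regev (2012) and, especially, the Fourier decay bound of Rao and Yehudayoff (2018). Those concern dense directions. We need sparse directions and the sharp exponent for the exceptional set. For (2), we prove a version of Stam's inequality (1959) that survives conditioning on the message. The upper bounds are elementary and serve to show that the lower bounds are sharp.

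**Notation.** Logarithms are natural unless marked otherwise. The constants $c,C>0$ may change between occurrences. We write $[m]=\{1,\dots,m\}$ and $L=d/\max\{B,k\}$, and assume $B\ge1$.

## 2. A reduction to one observation

Let $d\ge4k$, $1\le K<k$ and $m=\lfloor d/(2K)\rfloor$. Then
$$L/m\le4,\qquad L(B+K)/m\le8k.\tag{3}$$
Write $X=(x,u)$, where $x$ consists of blocks $x_1,\dots,x_K\in\{\pm1\}^m$, and $u$ contains the remaining coordinates, including the first. The nuisance has a fixed amplitude $a_l$ at position $J_l$ of block $l$, where $J$ is uniform on $[m]^K$. If $\theta$ denotes the target, then
$$Y=\langle\theta,u\rangle+R,\qquad R=\epsilon+\sum_{l=1}^Ka_lx_{l,J_l}.$$

An *encoder* is a map $T(x,y)\in\{0,1\}^B$. For each $y$, it partitions the values of $x$ into at most $2^B$ cells. Call this partition $\Pi_y$. For fixed $J$, define $p_A$ by $p_A(y)\,dy=\mathbb P(x\in A,\ R\in dy)$. When $Y=R+b$, the pair $(Y,T(x,Y))$ has density $p_A(y-b)$, $A\in\Pi_y$. The squared Hellinger distance between its laws at $b=\pm\Delta$ is
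$$h_T(\Delta)=\int\sum_{A\in\Pi_y}\Big(\sqrt{p_A(y-\Delta)}-\sqrt{p_A(y+\Delta)}\Big)^2dy.$$
We say that the nuisance gives *effective noise* $\nu^2$ if every family of $2^F$ encoders satisfies
$$\big\|\max_sh_{T_s}(\Delta)\big\|_{L^2(J)}\le4\Delta^2/\nu^2\qquad\text{for }0<\Delta\le r/3.\tag{4}$$
By data processing from $(x,Y)$, this always holds with $\nu=\sigma$.

**Proposition 1** *If $\sum_la_l^2\le r^2/2$ and (4) holds, then for a universal $c$,*
$$\mathfrak M(F,B)\ge c(k-K)\min\Big\{\frac{\nu^2d}{Bn},\frac{r^2}k\Big\},\qquad \mathfrak M_1(F,B)\ge c\min\Big\{\frac{\nu^2}n,r^2\Big\}.$$

The proof is in Section A.1. It combines Assouad's method as used by Arias-Castro et al. (2013), the null distribution of Steinhardt and Duchi, and a sub-Gaussian bound similar to that of Barnes et al. (2020). Our task is now to prove (4) with $\nu$ much larger than $\sigma$.

## 3. Lower bound below the threshold

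**Theorem 1** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. If $k\ge C$, $L\ge C$, $r/\sigma\le e^{ck}$ and $F\le(1-\delta)k\log_2L$, then for every $n$,*
$$\mathfrak M(F,B)\ge c\min\Big\{(\sigma^2+r^2)\frac{kd}{Bn},\,r^2\Big\},\qquad \mathfrak M_1(F,B)\ge c\min\Big\{\frac{\sigma^2+r^2}n,\,r^2\Big\}.$$

To apply this to memory, take $F=B\le(1-\delta)B_*$. Then $L\ge(d/k)/\log_2(d/k)$. For large $d/k$, the condition on $F$ therefore holds with $\delta/2$ in place of $\delta$, which gives the memory lower bound in (1).

### 3.1. Proof of Theorem 1

Constants in this proof depend on $\delta$. Rescale so that $r=3$, and set $K=\lfloor(1-\delta/4)k\rfloor$. By Proposition 1, it suffices to prove (4) with $\nu\ge c$ when $\sigma\le3$.

**Choosing the amplitudes.** Equal amplitudes would put the nuisance contribution on a lattice. We avoid this as follows.

**Lemma 1** *For large $k$, there are $a_1,\dots,a_K\in[K^{-1/2},2K^{-1/2}]$ such that, for every $|t|\le e^k$, at least $(1-\delta/2)k$ indices $l$ satisfy*
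$$\sin^2(ta_l)\ge4\gamma(t),\qquad\text{where }\gamma(t)=c\min\{t^2/k,1\}.$$

**Fourier decay on every cell.** For $f:\{\pm1\}^m\to\mathbb C$ and $j\in[m]$, define $(\mathcal A_\varphi f)(j)=\mathbb E[f(x)e^{\mathrm i\varphi x_j}]$. Both spaces carry the uniform measure. The next lemma is the main step.

**Lemma 2** *Let $\gamma>0$, $q=(\log L)/\gamma\ge2$, $\beta=32L/(mq)\le\frac12$ and $p=1/(1-\beta)$. Then $\|\mathcal A_\varphi\|_{p\to q}\le1$. If $\sin^2\varphi\ge4\gamma$, then $\|\mathcal A_\varphi\|_{p\to q}\le e^{\beta-\gamma}$.*

Fix $0<|t|\le e^k$ and take $\gamma=\gamma(t)$. By (3), the conditions on $q$ and $\beta$ hold for large $L$. For a cell $A$, let
$$\chi_A(t)=\mathbb E\Big[1_A(x)\exp\Big(\mathrm it\sum_la_lx_{l,J_l}\Big)\Big].$$
As a function of $J$, this is $(\bigotimes_l\mathcal A_{ta_l})1_A$. For $p\le q$, Minkowski's inequality bounds the $p\to q$ norm of a tensor product by the product of the norms (Beckner, 1975). Hence
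$$\|\chi_A(t)\|_{L^q(J)}\le e^{\beta K-(1-\delta/2)\gamma k}\,\mathbb P(A)^{1-\beta}.$$

Now take any $2^F$ partitions $\Pi_s$, each with at most $2^B$ cells. Concavity gives $\sum_{A\in\Pi_s}\mathbb P(A)^{1-\beta}\le2^{\beta B}$. Taking a maximum over $s$ costs a factor $2^{F/q}$ in $L^q$. Our hypotheses and (3) give
$$\frac{F\log2}q\le(1-\delta)\gamma k,\qquad\beta(B+K)\le\frac{256\gamma k}{\log L}\le\frac{\delta\gamma k}4.$$
Consequently,
$$\Big\|\max_s\sum_{A\in\Pi_s}|\chi_A(t)|\Big\|_{L^2(J)}\le e^{-\delta\gamma k/4}\le e^{-c_1\min\{t^2,k\}}.\tag{5}$$
The left side is also at most $1$ for every $t$.

**From Fourier decay to smoothness.** By Fourier inversion, $p_A$ and its first three derivatives are bounded by
$$H_A=\int(1+|t|)^3|\chi_A(t)|e^{-\sigma^2t^2/2}\,dt.$$
Using (5) and $1\{|t|>e^k\}\le e^{-k}|t|$, we obtain
$$\Big\|\max_s\sum_{A\in\Pi_s}H_A\Big\|_{L^2(J)}\le C\big(1+e^{-c_1k}\sigma^{-4}+e^{-k}\sigma^{-5}\big)\le C,\tag{6}$$
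provided the constant in the condition $r/\sigma\le e^{ck}$ is small enough.

**From smoothness to Hellinger distance.** An encoder may choose a different partition for each $y$, so we need a local bound. The following is a variant of Glaeser's inequality (1963).

**Lemma 3** *Let $p>0$ be smooth with $p\le H$ and $|p'''|\le H$, and let $\pi=\int_{y-2}^{y+2}p$. Then $(p')^2/p\le C\pi^{1/4}H^{3/4}$ on $[y-1,y+1]$.*

Apply this to each $p_A$ with $A\in\Pi_y$. The masses $\pi$ sum to $\mathbb P(|R-y|\le2)\le Ce^{-cy^2}$. For $\Delta\le1$, the mean value theorem and Hölder's inequality give
$$h_T(\Delta)\le C\Delta^2\int e^{-cy^2}\Big(\sum_{A\in\Pi_y}H_A\Big)^{3/4}dy.$$
Move the maximum over encoders and the $L^2(J)$ norm inside the integral, and apply (6) for each $y$. This gives (4) with $\nu\ge c$ and proves Theorem 1. ∎

## 4. Lower bound near the threshold

We next identify the effective noise exactly, in the following regime.

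**Assumption A** *The values $r,\sigma>0$ are fixed, while $k\to\infty$, $d/k\to\infty$, $F/B_*\to\alpha\in(0,\infty)$ and $B=O(B_*)$. Moreover, $n/(kd\log d)\to\infty$ and $\log n=o(B_*)$.*

For example, $n=d^3$ always meets the conditions on $n$.

**Theorem 2** *Under Assumption A, for a universal $c$,*
$$\liminf\frac{Bn}{kd}\,\mathfrak M(F,B)\ge c\big(\sigma^2+(1-\alpha)_+^2r^2\big),\qquad \liminf n\,\mathfrak M_1(F,B)\ge\sigma^2+(1-\alpha)_+r^2.$$

The square arises because the nuisance and the target share the sparsity budget. The adversary needs large coefficients that cannot be stored, and also small coefficients that are hard to find.

### 4.1. Proof of Theorem 2

Take equal amplitudes $a=\rho/\sqrt K$, where $\rho\le r$ and $K/k\to\kappa\in(0,1]$. Constants $C$ may now depend on $r$ and $\sigma$. For a partition $\Pi$ and an encoder $T$, set
$$\iota_\Pi(y)=\sum_{A\in\Pi}\frac{p_A'(y)^2}{p_A(y)},\qquad I(\Pi)=\int\iota_\Pi(y)\,dy,\qquad\mathcal I_T=\int\iota_{\Pi_y}(y)\,dy.$$
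Thus $\mathcal I_T$ is the Fisher information of $(Y,T(x,Y))$ about the shift $b$, at $b=0$. We show that, uniformly over families of $2^F$ encoders,
$$\big\|\max_s\mathcal I_{T_s}\big\|_{L^2(J)}\le\nu^{-2}+o(1),\qquad\nu^2=\sigma^2+(1-\alpha/\kappa)_+\rho^2.\tag{7}$$
Translating the encoders gives the same bound at every shift.

**Adding one block at a time.** Fix $\Pi$, and let $Z$ be the cell containing $x$. Define
$$R_l=\epsilon+a\sum_{l'\le l}x_{l',J_{l'}},\qquad G_l=(Z,x_{l+1},\dots,x_K).$$
Let $I_l$ be the Fisher information for location of $R_l$ given $G_l$, averaged over $G_l$. It depends on $J$ only through $J_1,\dots,J_l$, and satisfies $I_0=\sigma^{-2}$ and $I_K=I(\Pi)$. Let $b_l$ be the mutual information between $x_l$ and $G_l$. It does not depend on $J$, and $\sum_lb_l\le\log|\Pi|$ by the chain rule.

**Lemma 4 (Conditional Stam inequality)** *We always have $I_l\le I_{l-1}$. Let $\eta>0$ be small and $a\le\eta$. Given $J_1,\dots,J_{l-1}$, all but at most $C(b_l+1)/\eta^2$ values of $J_l$ satisfy*
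$$I_l^{-1}\ge I_{l-1}^{-1}+(1-C\eta)a^2.$$

Let $N$ count the blocks in which $J_l$ is exceptional. If $\log|\Pi|=O(B)$, then successive conditioning and (3) give
$$\mathbb E L^N\le\prod_l\Big(1+\frac{CL(b_l+1)}{\eta^2m}\Big)=e^{O(k)}.$$
Under Assumption A, $\log L\sim\log(d/k)\to\infty$. For $2^F$ such partitions, the probability that any of them has $N>(\alpha+\eta)k$ is therefore at most
$$2^Fe^{O(k)}L^{-(\alpha+\eta)k}\to0.$$
Outside this event, each satisfies
$$I(\Pi_s)^{-1}\ge\sigma^2+(1-C\eta)a^2\big(K-(\alpha+\eta)k\big)_+.$$
Since $I(\Pi_s)\le\sigma^{-2}$ always and $\eta$ is arbitrary,
$$\big\|\max_sI(\Pi_s)\big\|_{L^2(J)}\le\nu^{-2}+o(1).\tag{8}$$

**Partitions that depend on the response.** We reduce general encoders to fixed partitions.

**Lemma 5** *Let $M\ge1$ be an integer. Divide $[-M,M]$ into $2M^2$ equal intervals, and choose a uniform point $y_t$ in each. If $\Pi^*$ is the common refinement of the partitions $\Pi_{y_t}$, then $\mathcal I_T\le\mathbb E\,I(\Pi^*)+C/M$ for every $J$.*

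As $\log_2|\Pi^*|\le2M^2B$, inequality (8) applies uniformly over the choices of the points. Minkowski's inequality, followed by $M\to\infty$, proves (7).

**The whole vector.** By Cauchy–Schwarz, $h_T(\Delta)$ is at most $\Delta/2$ times the integral of the Fisher information over shifts in $[-\Delta,\Delta]$. Hence (7) eventually implies (4). For $\alpha<1$, choose $\kappa=(1+\alpha)/2$ and $\rho^2=r^2/2$. Then $(1-\kappa)\nu^2\ge(1-\alpha)^2r^2/8$, and Proposition 1 gives the term involving $r^2$. The term involving $\sigma^2$ follows by taking $K=\lfloor k/2\rfloor$ and $\nu=\sigma$.

**One coefficient.** Choose $K=k-1$ and $\rho<r$. Give $w_1^*$ a fixed smooth prior supported on $|w_1^*|\le\sqrt{r^2-\rho^2}$, with finite Fisher information $I_{\rm prior}$. Set the other target coordinates to zero, and fix the procedure's randomness.

Given $J$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $1/(\bar I_J+I_{\rm prior})$, where $\bar I_J$ is the transcript's Fisher information averaged over the prior. In each round, revealing $(u,Y)$ along with the message can only increase the conditional information. The chain rule and (7) thus give $\mathbb E\bar I_J\le n(\nu^{-2}+o(1))$. Apply Jensen's inequality and let $\rho\uparrow r$. ∎

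## 5. Algorithms and upper bounds

Let $n,d\ge2$ and $\lambda=\log_2(nd(2+r/\sigma))$. Our procedures keep a fit $v$ with $\|v\|_2\le3r$. They estimate $w_j^*$ by adding to $v_j$ the mean of $X_j(Y-\langle v,X\rangle)$ over $N$ fresh observations. Each centered summand is sub-Gaussian with variance proxy $\sigma^2+\|w^*-v\|_2^2$. With probability at least $1-2^{-10\lambda}$, the error is therefore at most
$$C_0\sqrt{\lambda\big(\sigma^2+\|w^*-v\|_2^2\big)/N}.\tag{9}$$
Appendix B shows that $O(\lambda)$ bits per running sum suffice.

**Theorem 3** *There is a universal $C$ such that the following hold for $C\lambda\le B\le d$.*

*(a) $\mathfrak M^{\rm mem}(B)\le C\lambda^2(\sigma^2+r^2)\frac{kd}{Bn}$.*

*(b) Let $F_0=\lceil B_*+Ck\log_2(2+r/\sigma)\rceil$. If $n\ge C\lambda^3kd/B$, then $\mathfrak M^{\rm mem}(F_0+B)$ and $\mathfrak M(F_0,B)$ are both at most $C\lambda^3\sigma^2\frac{kd}{Bn}$.*

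Together with Theorem 1, this gives an exponential separation for a single real parameter. Take $d=k^2$, $B=\lfloor B_*/2\rfloor$ and $r/\sigma=e^{ck}$. To estimate $w_1^*$ with mean squared error $\sigma^2$, a communication-bounded procedure needs only $\mathrm{poly}(k)$ observations. A memory-bounded one needs $e^{\Omega(k)}$, although the answer occupies only $o(B)$ bits.

**Proof** A *sweep* estimates all $d$ coordinates in groups of $\Theta(B/\lambda)$, using $N$ fresh observations per group. We divide the sample equally among $T+1$ sweeps. Working in stages of increasing accuracy is standard (e.g. Agarwal et al., 2012).

> **Algorithm 1.** Start with $v=0$.
>
> 1. For $t=1,\dots,T$, perform a sweep. After each group, replace its coordinates of $v$ by their estimates, rounded to the nearest multiple of $\tau_t=2^{-t}r/\sqrt k$. Skip any update that would violate $\|v\|_0\le k$ or $\|v\|_2\le3r$.
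> 2. Perform a final sweep with $v$ fixed. Print each estimate of magnitude greater than $\tau=C_0\sqrt{\lambda V/N}$, clipped to $[-r,r]$.

Suppose that every estimate satisfies (9). If $V\ge\sigma^2+\|w^*-v\|_2^2$ in the final sweep, then the loss is at most $4k\tau^2$. Failure of (9) adds at most $4r^2d\cdot nd\,2^{-10\lambda}\le\sigma^2/n$ to the risk.

For (a), take $T=0$ and $V=\sigma^2+r^2$, so that $N\asymp nB/(\lambda d)$. If $n$ is too small for one sweep, output zero.

For (b), take $T=\max\{0,\lfloor\log_2(r/\sigma)\rfloor\}$ and $V=5\sigma^2$. Then $N\ge cnB/(\lambda^2d)$, which is at least a large multiple of $\lambda k$. By induction, during sweep $t$ we have $\operatorname{supp}v\subseteq\operatorname{supp}w^*$ and $\|w^*-v\|_2^2\le5k\tau_t^2$. Indeed, $\sigma^2\le k\tau_t^2$, so (9) is less than $\tau_t/2$. Zero coordinates therefore round to zero, updated coordinates have error at most $\tau_t$, and no update is skipped. After step 1, $\|w^*-v\|_2\le2^{-T}r\le2\sigma$, as required.

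The vector $v/\tau_T$ is integral and $k$-sparse, with $\ell_1$ norm at most $3k2^T$. There are at most $\binom dk(C2^T)^k\le2^{F_0}$ such vectors. Under feedback constraints, the center keeps the running sums and sends $v$. The encoder returns the current summands. ∎

Theorem 1 also gives the right threshold for long messages. For $B\ge4k$, a random set of $\lfloor B/2\rfloor$ coordinates contains a given $k$-set with probability at least $(cB/d)^k$. Hence some family of $(Cd/B)^kk\log d$ such sets covers all $k$-sets. The center can name one containing $\operatorname{supp}v$. It then receives those covariates, the current group's covariates and the rounded response, and forms the residual itself. The rate in (b) thus needs only $k\log_2(d/B)+O(k+\log\log d)$ bits of feedback.

Our last result matches Theorem 2.

**Theorem 4** *Under Assumption A,*
$$\limsup n\,\mathfrak M_1^{\rm mem}(F)\le\sigma^2+(1-\alpha)_+r^2.$$
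*If also $B=o(k)$, then for a universal $C$,*
$$\limsup\frac{Bn}{kd}\,\mathfrak M(F,B)\le C\big(\sigma^2+(1-\alpha)_+^2r^2\big).$$

Both procedures retain about $\min\{\alpha,1\}k$ of the largest coefficients and subtract them from the response. The proof is in Section A.7.

## Appendix A. Deferred proofs

### A.1. Proof of Proposition 1

Let $\theta$ have a uniform support of size $k-K$, with independent uniform values $\pm\Delta$ and $\Delta^2\le r^2/(9k)$. The resulting $w^*$ is admissible. As we are bounding a Bayes risk, we may fix the procedure's randomness.

Pick a uniform index $j$ in the support, and write $\theta=\theta'\pm\Delta e_j$. Given $\theta'$, the index $j$ is uniform over at least $d/4$ positions. Fix $\theta'$ and $J$, and let $P_{\pm j}$ be the two laws of the transcript. Let $Q$ be its law when $Y=\langle\theta',u\rangle+\Delta\omega+R$, where $\omega$ is a fresh random sign in each round. This law does not depend on $j$.

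**One round.** Fix a round and a feedback string $s$. Let $g_z^\pm(u)$ be the probability of message $z$ given $u$, when $Y=\langle\theta',u\rangle\pm\Delta+R$. Put $\bar g_z=(g_z^++g_z^-)/2$ and $D_z=(g_z^+-g_z^-)/2$. The message probabilities are $\mathbb E\bar g_z$ under $Q$, and $\mathbb E\bar g_z\pm\mathbb E[u_jD_z]$ under $P_{\pm j}$. For either sign, the $\chi^2$-divergence from $Q$ is
$$\chi^2_{s,j}=\sum_z(\mathbb E[u_jD_z])^2/\mathbb E\bar g_z.$$
Let $T_{s,u}$ be the encoder obtained by fixing $s,u$ and absorbing the shift $\langle\theta',u\rangle$. By data processing,
$$\sum_zD_z^2/\bar g_z\le\sum_z\Big(\sqrt{g_z^+}-\sqrt{g_z^-}\Big)^2\le h_{T_{s,u}}(\Delta).$$
Let $v_z$ be a unit vector in the direction of $\mathbb E[uD_z]$. Two applications of Cauchy–Schwarz give
$$\sum_j\chi^2_{s,j}\le\mathbb E_u\sum_z\langle v_z,u\rangle^2\frac{D_z^2}{\bar g_z}\le\Big(\mathbb E_u\max_z\langle v_z,u\rangle^4\Big)^{1/2}\Big(\mathbb E_uh_{T_{s,u}}(\Delta)^2\Big)^{1/2}.$$
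The first factor is at most $CB$, since the maximum is over $2^B$ variables that are each 1-sub-Gaussian. Applying (4) for each $u$ yields
$$\mathbb E_J\max_s\sum_j\chi^2_{s,j}\le CB\Delta^2/\nu^2.\tag{10}$$

**All rounds.** Let $V_j$ be the $Q$-expectation of the sum of these conditional divergences along the transcript. Let $P'$ follow $P_{+j}$, but switch to the transitions of $Q$ just before the sum would exceed $1/100$. The squared likelihood ratio of $P'$ to $Q$, divided by the product of the factors $1+\chi^2$ used so far, is a $Q$-martingale. Hence $\chi^2(P'\|Q)\le e^{1/100}-1$, and $\|P'-Q\|_{TV}\le1/10$.

A switch has probability at most $100V_j$ under $Q$, and so at most $100V_j+1/10$ under $P'$. This last probability bounds $\|P_{+j}-P'\|_{TV}$. Treating $P_{-j}$ in the same way, we get
$$\|P_{+j}-P_{-j}\|_{TV}\le2/5+200V_j.$$

By (10), the average of $V_j$ over $(J,\theta',j)$ is at most $CnB\Delta^2/(d\nu^2)$. Take $\Delta^2=c\min\{\nu^2d/(Bn),r^2/k\}$. The average total variation distance is then at most $1/2$, so the sign of $\theta_j$ is estimated wrongly with probability at least $1/4$. The risk is thus at least $(k-K)\Delta^2/4$.

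For one coefficient, take $\theta'=0$ and $j=1$. Use $\chi^2_{s,1}\le\mathbb E_uh_{T_{s,u}}(\Delta)$ and $\Delta^2=c\min\{\nu^2/n,r^2\}$. ∎

### A.2. Proof of Lemma 1

Draw the amplitudes independently and uniformly from the stated interval. If $|t|\le\sqrt K/2$, then $|ta_l|\le1$, so $\sin^2(ta_l)\ge t^2/(2k)$ for every $l$.

Otherwise, $ta_l$ is uniform on an interval of length at least $1/2$, and $\mathbb P(|\sin(ta_l)|\le2\eta)\le C\eta$. The probability that this happens for more than $\delta k/8$ indices is at most $2^k(C\eta)^{\delta k/8}\le e^{-2k}$, for small $\eta=\eta(\delta)$. Take a union bound over an $\eta/2$-net of $\{\sqrt K/2\le|t|\le e^k\}$, which has size $O(e^k/\eta)$. As $a_l\le2$, with positive probability every such $t$ has $|\sin(ta_l)|\ge\eta$ for at least $K-\delta k/8\ge(1-\delta/2)k$ indices. ∎

### A.3. Proof of Lemma 2

Normalize $f$ so that $\mathbb E|f|=1$ and $a=\mathbb Ef\in[0,1]$. Then $|\mathcal A_\varphi f|\le1\le\|f\|_p$, which proves the first claim.

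Let $\mu$ have density $|f|$, and put $D=\mathbb E[|f|\log|f|]$. For a real unit vector $v$, we have $\mathbb Ee^{\langle v,x\rangle^2/4}\le\sqrt2$. The variational formula for relative entropy gives $\mathbb E_\mu\langle v,x\rangle^2\le4(D+1)$. By duality, for every $g$,
$$\sum_j|\mathbb E_\mu[gx_j]|^2\le4(D+1)\,\mathbb E_\mu|g|^2.\tag{11}$$

Let $g=f/|f|$, $b_j=\mathbb E_\mu[gx_j]$ and $\eta=\sqrt{1-a^2}$. Since $|g|=1$ almost surely under $\mu$ and $\mathbb E_\mu g=a$, we have $\mathbb E_\mu(\operatorname{Im}g)^2\le\eta^2$. Apply (11) to $g$ and to $\operatorname{Im}g$. All but at most $32(D+1)$ indices then satisfy both $|b_j|\le1/2$ and $|\operatorname{Im}b_j|\le\eta/2$. For these,
$$\begin{aligned}|\mathcal A_\varphi f(j)|^2&=|a\cos\varphi+\mathrm ib_j\sin\varphi|^2\\&\le(1-\eta^2)\cos^2\varphi+\eta|\cos\varphi\sin\varphi|+\tfrac14\sin^2\varphi\\&\le1-\tfrac12\sin^2\varphi\le e^{-2\gamma}.\end{aligned}$$
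Because $e^{\gamma q}=L$,
$$\|\mathcal A_\varphi f\|_q^q\le e^{-\gamma q}\big(1+32L(D+1)/m\big)\le e^{q(\beta-\gamma+\beta D)}.$$
Finally, Jensen's inequality gives $\|f\|_p^p=\mathbb E_\mu|f|^{p-1}\ge e^{(p-1)D}$, that is, $\|f\|_p\ge e^{\beta D}$. ∎

### A.4. Proof of Lemma 3

Consider a subinterval of $[y-2,y+2]$ of length $h\le1$, and let $P$ be the quadratic Taylor polynomial of $p$ at its midpoint. On this subinterval, $|p-P|\le Hh^3$, $|p''-P''|\le Hh$ and $\int|P|\le\pi+Hh^4$. Equivalence of norms on quadratics gives
$$\sup|P|+h^2|P''|\le C(\pi/h+Hh^3).$$
Take $h=(\pi/4H)^{1/4}\le1$. It follows that $p$ and $|p''|$ are at most $M=C\pi^{1/4}H^{3/4}$ throughout $[y-2,y+2]$.

For $|v-y|\le1$, set $t=\sqrt{p(v)/M}\le1$. Then $0\le p(v\pm t)\le p(v)\pm tp'(v)+Mt^2/2$, which gives $|p'(v)|\le\frac32\sqrt{Mp(v)}$. ∎

### A.5. Proof of Lemma 4

All norms are over $(x,\epsilon)$, with $J$ fixed. Let $\phi$ be the logarithmic derivative of the density of $R_l$ given $G_l$. The score is
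$$\zeta_l=\phi(R_l)=-\sigma^{-2}\,\mathbb E[\epsilon\mid R_l,G_l],\qquad I_l=\mathbb E\zeta_l^2.$$
Since $\mathbb E[\zeta_lR_l]=-1$, we have $(\sigma^2+r^2)^{-1}\le I_l\le\sigma^{-2}$. The pair $(R_l,G_l)$ is a function of $(R_{l-1},G_{l-1})$, so
$$I_{l-1}-I_l=\|\zeta_{l-1}-\zeta_l\|_2^2\ge0.$$

Let $\mathcal H=(R_{l-1},G_l)$. Put $\tilde\zeta=\zeta_{l-1}-\mathbb E[\zeta_{l-1}\mid\mathcal H]$ and $\mu_j=\mathbb E[x_{l,j}\mid\mathcal H]$. None of these depends on $J_l$. When $J_l=j$, the score $\zeta_l$ equals a function of $\mathcal H$ plus $a\psi x_{l,j}$, where
$$\psi=\frac{\phi(R_{l-1}+a)-\phi(R_{l-1}-a)}{2a}.$$
Subtracting conditional means gives
$$\sqrt{I_{l-1}-I_l}\ge\|\tilde\zeta-a\psi(x_{l,j}-\mu_j)\|_2.\tag{12}$$

**Estimating $\psi$.** If $p$ is the conditional density of $R_l$, then $(p^{(i)}/p)(R_l)$ is a conditional expectation of a fixed polynomial in $\epsilon$. The functions $\phi'$ and $\phi''$ are polynomials in these ratios, so $\|\phi'(R_l)\|_4$ and $\|\phi''(R_l)\|_4$ are at most $C$. Shifting $\epsilon$ by $|v|\le1$ has a likelihood ratio with bounded second moment. Thus $\|\phi''(R_l+v)\|_2\le C$ by Cauchy–Schwarz. Now
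$$|\psi-\phi'(R_l)|\le\int_{-2a}^{2a}|\phi''(R_l+v)|\,dv,\qquad\mathbb E\phi'(R_l)=-I_l.$$
We conclude that $\|\psi\|_2\le C_1$ and $|\mathbb E\psi+I_l|\le Ca$, uniformly in $j$.

**Counting exceptional indices.** If $\|\tilde\zeta\|_2\ge(C_1+\sigma^{-2})a$, then the right side of (12) is at least $aI_l$ for every $j$, and no index is exceptional. Otherwise, Bessel's inequality gives
$$\sum_j(\mathbb E[\tilde\zeta x_{l,j}])^2\le Ca^2.$$
By Pinsker's inequality and independence of the coordinates, $\sum_j\|\mu_j\|_2^2$ is at most twice the mutual information between $x_l$ and $\mathcal H$. That information is at most $b_l+\frac12\log(1+r^2/\sigma^2)$, because $R_{l-1}$ has variance at most $\sigma^2+r^2$ and contains the independent summand $\epsilon$.

Hence all but $C(b_l+1)/\eta^2$ indices satisfy both $|\mathbb E[\tilde\zeta x_{l,j}]|\le\eta a$ and $\|\mu_j\|_2\le\eta$. For such $j$, test the right side of (12) against $x_{l,j}-\mu_j$, which has norm at most one:
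$$\sqrt{I_{l-1}-I_l}\ge\mathbb E[\tilde\zeta x_{l,j}]-a\,\mathbb E[\psi(1-\mu_j^2)]\ge a(I_l-C\eta).$$

In both cases $I_{l-1}\ge I_l+(1-C\eta)a^2I_l^2$. Taking reciprocals and using $a\le\eta$ finishes the proof. ∎

### A.6. Proof of Lemma 5

Let $m_{A,i}=p_A^{(i)}/p_A$. This is the conditional expectation, given $x\in A$ and $R=y$, of a fixed polynomial of degree $i$ in $\epsilon$. We have
$$\iota_\Pi=\sum_Ap_Am_{A,1}^2,\qquad\iota_\Pi'=\sum_Ap_A\big(2m_{A,1}m_{A,2}-m_{A,1}^3\big).$$
Let $p$ be the density of $R$. Young's and Jensen's inequalities show that, for every $\Pi$,
$$\iota_\Pi(y)+|\iota_\Pi'(y)|\le g(y):=Cp(y)\,\mathbb E\big[1+|\epsilon|^3\mid R=y\big].$$
Moreover $\int(1+|y|)g(y)\,dy\le C$, so the region $|y|>M$ contributes at most $C/M$ to $\mathcal I_T$. On the $t$-th interval $E_t$,
$$\int_{E_t}\iota_{\Pi_y}(y)\,dy=\frac1M\mathbb E\,\iota_{\Pi_{y_t}}(y_t)\le\mathbb E\int_{E_t}\iota_{\Pi_{y_t}}(y)\,dy+\frac1M\int_{E_t}g.$$
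By Cauchy–Schwarz, refining a partition can only increase $\iota$ at each point. Replace $\Pi_{y_t}$ by $\Pi^*$ and sum over $t$. ∎

### A.7. Proof of Theorem 4

Fix $\eta\in(0,r)$ and $0<\alpha'<\min\{\alpha,1\}$, and put $s=\lfloor\alpha'k\rfloor$.

**A pilot fit.** Both procedures first estimate every coordinate with error less than $\eta/(2\sqrt k)$. As explained below, this takes $O(\lambda kd)=o(n)$ observations and fails with probability $O(n^{-2})$. We project the final answer onto the ball of radius $r$, so failure contributes negligibly to the risk.

Rounding to multiples of $\eta/\sqrt k$ gives $\tilde w$ with $\operatorname{supp}\tilde w\subseteq\operatorname{supp}w^*$ and $\|\tilde w-w^*\|_2\le\eta$. Let $K=\|\tilde w\|_0\le k$, and let $v$ retain the $s$ entries of $\tilde w$ of largest magnitude. Then
$$\sigma^2+\|w^*-v\|_2^2\le\nu^2:=\sigma^2+\Big(\eta+(r+\eta)\sqrt{(1-s/K)_+}\Big)^2,\tag{13}$$
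where the square root is zero if $K=0$. An $s$-sparse vector on this grid with norm at most $r+\eta$ takes $\log_2\binom ds+O(k)=(\alpha'+o(1))B_*$ bits. If the norm bound is ever violated, or if the center finds $K>k$, the pilot has failed and we output zero.

**One coefficient.** Run the pilot one coordinate at a time, using (9) with the zero fit and keeping only the $s$ largest entries seen so far. Then fix $v$, and use the remaining observations to estimate $w_1^*$. The memory used is $(\alpha'+o(1))B_*+O(\lambda)\le F$. The risk is at most $(\nu^2+o(1))/n$, with $K$ replaced by $k$ in (13). Let $\eta\downarrow0$ and $\alpha'\uparrow\min\{\alpha,1\}$.

**One-bit queries.** Under feedback constraints, let $W=X_j(Y-\langle v,X\rangle)$. Let $U$ be a fresh shared Cauchy variable with scale $\nu$ and density $g$. From the bit $1\{W>U\}$, the center computes
$$\big(1\{W>U\}-1\{0>U\}\big)/g(U).$$
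This has mean $\mathbb EW=w_j^*-v_j$. Its second moment is $\pi\,\mathbb E[\nu|W|+|W|^3/(3\nu)]\le C\nu^2$.

The pilot uses medians of means of these queries, with $v=0$ and $\nu^2=\sigma^2+r^2$. Afterwards, in each round the center sends $v$, $K$ and a set of at most $B$ coordinates to query. Since $B=o(k)$, the last two items take $o(B_*)$ bits.

**The whole vector.** We use successive elimination in the manner of Karnin et al. (2013). Let $N=\lfloor nB/(16d)\rfloor$ and $A_0=[d]\setminus\operatorname{supp}\tilde w$. While $|A_t|>8k$, query each member of $A_t$ exactly $2^tN$ times. Let $A_{t+1}$ contain the $\lfloor|A_t|/4\rfloor$ members whose averages are largest in magnitude. This takes at most $\sum_t2^{t+1}N4^{-t}d/B\le n/4$ rounds.

A nonzero coordinate $j$ can be dropped at stage $t$ in only two ways. Either its own average has magnitude at most $|w_j^*|/2$, or at least $|A_t|/8$ zero coordinates have averages of at least that magnitude. By Chebyshev's and Markov's inequalities, the probability of either event is at most $C\nu^2/(2^tN|w_j^*|^2)$. There are at most $k-K$ nonzero coordinates in $A_0$. The expected loss from dropped coordinates is therefore at most
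$$C(k-K)\,\nu^2\frac d{Bn}.$$

At most $9k$ coordinates survive or belong to $\operatorname{supp}\tilde w$. Estimate these using $\lfloor n/2\rfloor$ fresh rounds, and set all others to zero. The retained coordinates contribute $O(k^2/(Bn))=o(kd/(Bn))$ to the risk.

Finally, $(1-K/k)(1-s/K)_+\le(1-\sqrt{s/k})^2\le(1-s/k)^2$. By (13),
$$(k-K)\nu^2\le k\big(\sigma^2+2\eta^2+2(r+\eta)^2(1-s/k)^2\big).$$
Letting $\eta\downarrow0$ and $\alpha'\uparrow\min\{\alpha,1\}$ completes the proof. ∎

## Appendix B. Finite precision

Clip each residual $Y-\langle v,X\rangle$ to magnitude $8\cdot2^\lambda\sigma$, and round it to a multiple of $2^{-\lambda}\sigma$. A signed sum of at most $n$ such numbers takes $O(\lambda)$ bits.

Since $|\langle w^*-v,X\rangle|\le4r\sqrt d\le4\cdot2^\lambda\sigma$, the probability that any residual is clipped is at most $2n\exp(-8\cdot4^\lambda)\le2^{-11\lambda}$. Rounding changes each average by at most $\sigma/(nd)$. These errors are absorbed by the constant in (9), and contribute $o(1/n)$ to the single-coefficient risk in Theorem 4.
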